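\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\ind[1]{\mathbf{1}_{#1}}
\newcommand\NN{\mathbb{N}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cK{\mathcal{K}}
\newcommand\sB{\mathsf{B}}

\begin{document}

\mainmatter

\title{Unique Flows and Exact Stability Conditions for Networks with Sender and Receiver Energy Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fourneau and Quessette studied a Markovian sensor network in which a transmission consumes energy at both ends. They proved that it is ergodic, with a product form, provided that its non linear flow equations have a solution with all loads below one. We describe this network at every load, assuming only that each queue can receive a packet. The flow equations, with loads capped at one, form a strongly monotone variational inequality in the square roots of the loads. They therefore have exactly one solution and, for rational rates, $b$ bits of it can be computed in time polynomial in $b$ and the size of the network. The chain is ergodic exactly when all loads are below one. It is null recurrent exactly when no queue is overloaded and one or two queues are balanced, and it is transient otherwise. In all cases the stable queues converge to a product form. Apart from the complexity bound, which acquires one more parameter, these results extend to synchronizations that withdraw packets from any sequence of queues and deliver at most one, if the length of the sequence has a finite second moment.
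\end{abstract}

\section{Introduction}

In an Energy Packet Network \cite{GeMa15,GeCe16}, harvested energy is stored in batteries as discrete Energy Packets (EP), which are spent to process Data Packets (DP). Like the G-networks from which they derive \cite{Gele91}, these models often have a product form steady-state distribution, whose parameters solve a non linear system of flow equations. Such a result is conditional. It does not tell whether the system has a solution, how to find it, or what the network does when some load reaches one.

Fourneau and Quessette \cite{FoQu26} recently introduced a model where both the sender and the receiver of a DP spend one EP, so that four queues are synchronized. Their main result (Theorems 1 and 2 of \cite{FoQu26}) is that an open network is ergodic, with a product form, if the flow equations have a solution with all loads smaller than one. They look for this solution with an iteration on upper and lower bounds which extends \cite{Four91}. When the routing has cycles, convergence is proved under additional inequalities on the rates. Otherwise the bounds may stay apart, in a ``grey zone'' where even the existence of a solution is left undecided.

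Existence of a solution was studied earlier by Gelenbe and Schassberger \cite{GeSc92} for G-networks. Serfozo and Yang \cite{SeYa98} gave invariant measures, and sufficient conditions for solvability, for networks whose transitions are strings of elementary moves. For Jackson networks much more is known. Goodman and Massey \cite{GoMa84} proved that the capped flow equations have a unique solution and that the stable queues of a non ergodic network converge to a product form. Popov \cite{Popo26} recently proved that a Jackson network without overloaded nodes is recurrent if and only if at most two nodes have load one. The first work uses the fact that more traffic at one node can only increase the traffic elsewhere, and the second decomposes the flow into cycles followed by a single customer. Neither argument applies directly here, since incoming traffic drains the battery of the receiver and one transition involves several packets.

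We obtain the corresponding results for the model of \cite{FoQu26}, for any topology and any rates such that every queue can receive a packet.
\begin{itemize}
\item The capped flow equations have exactly one solution (Theorem \ref{unique}).
\item This solution gives the limit law of the stable queues and the linear growth rates of the others, whether or not the chain is ergodic (Theorem \ref{limit}).
\item It also decides between ergodicity, null recurrence and transience (Theorem \ref{class}). In particular the sufficient condition of \cite{FoQu26} is necessary.
\item For rational rates it can be approximated in time polynomial in the input size and the number of bits required (Theorem \ref{algo}).
\end{itemize}
We prove the first three statements for a larger class of networks. An operation may withdraw packets from an arbitrary list of queues before it delivers at most one packet, under a second moment condition on the length of the list. This allows, for instance, random and link dependent energy costs.

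The main new ingredient is an identity (Lemma \ref{identity}) which shows that the flow equations are monotone, in the sense of operators, when the unknowns are the square roots of the loads. We have not found it in the literature. The product form itself, given a solution of the flow equations, is of a known type \cite{SeYa98,CMP99} and we claim no novelty for it. To decide recurrence we follow the strategy of Popov, based on Gaudilli\`ere and Landim \cite{GaLa14}, which is to establish a sector condition. We obtain that condition by summation by parts instead of a cycle decomposition.

Section 2 defines the model and solves the flow equations. Section 3 deals with the long run behavior and Section 4 with the computation of the loads. Section 5 gives examples and settles the grey zone example of \cite{FoQu26}. The computations on the generator and the proof of the limit theorem are in two appendices.

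\section{The model}

There are $N$ queues of infinite capacity, each holding EPs or DPs. The state is $z\in\NN^N$, where $\NN=\{0,1,\dots\}$. Let $e_k$ be the $k$th unit vector and $e_0=0$. Inequalities, products, quotients and square roots of vectors are taken componentwise. We write $q^a=\prod_k q_k^{a_k}$ and $|z|=\sum_k z_k$, while $|\cdot|_2$ is the Euclidean norm. The dynamics is given by a finite or countable set of \emph{operations}.
\begin{itemize}
\item Operation $s$ is started by a Poisson process of rate $c_s>0$. These processes are independent.
\item It has a \emph{list} $(k_1,\dots,k_m)$ of $m\geq 0$ queues, with repetitions allowed, and a \emph{target} $j\in\{0,\dots,N\}$. We put $a_0=0$, $a_r=e_{k_1}+\dots+e_{k_r}$ and $a(s)=a_m$. The dependence of $m$, $k_r$, $a_r$ and $j$ on $s$ is implicit.
\item It instantaneously withdraws one packet from $k_1$, then one from $k_2$, and so on. If it meets an empty queue, it stops and the packets already withdrawn are lost.
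\item If all withdrawals succeed, one packet is added to queue $j$ (none if $j=0$).
\item We always assume that $\Gamma=\sum_s c_s(1+m)^2<\infty$, and we put $c=\sum_s c_s$.
\end{itemize}
Thus withdrawal $r$ takes place in state $z$ if and only if $z\geq a_r$. Let $T_sz$ be the state after operation $s$. The queue lengths form a Markov chain $Z(t)$ with generator $Qf(z)=\sum_s c_s(f(T_sz)-f(z))$.

The \emph{sender-receiver model} of \cite{FoQu26} has $n$ cells, each with a data queue $D_i$ and a battery $E_i$. Its operations are as follows, where $d_i+\sum_h P_{ih}=1$ and operations of rate zero are omitted.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Operation & Rate & List & Target\\
\hline
Harvesting & $\alpha_i$ & empty & $E_i$\\
Leakage & $\beta_i$ & $(E_i)$ & none\\
Arrival using energy & $\lambda_i$ & $(E_i)$ & $D_i$\\
Free arrival & $\psi_i$ & empty & $D_i$\\
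Transmission to cell $h$ & $\mu_iP_{ih}$ & $(E_i,D_i,E_h)$ & $D_h$\\
Departure using energy & $\mu_id_i$ & $(E_i,D_i)$ & none\\
Free departure & $\phi_i$ & $(D_i)$ & none\\
\hline
\end{tabular}
\end{center}
Larger energy costs are obtained by repeating $E_i$ or $E_h$ in a list, and random costs by splitting an operation into several. Inserting the battery of a third cell models a relay, and inserting a second DP models data aggregation. Jackson networks are the case $m\leq1$.

\subsection{Flow equations and invariant measure}

\begin{definition}[Accessible network]
A network is accessible if its queues can be numbered so that each queue $k$ is the target of an operation $s_k$ whose list only contains queues of index smaller than $k$. Given such a choice, let
\[
\ell_k=1+\sum_{i<k}a(s_k)_i\,\ell_i,\qquad \ell=\max_k\ell_k .
\]
\end{definition}

By induction on $k$, from any state $z$ one reaches $z+e_k$ with $\ell_k$ operations: first reach $z+a(s_k)$, then apply $s_k$. Hence \emph{the empty state leads to every state}. Conversely, number the queues greedily for as long as the rule allows. Any queue left over stays empty forever when $Z(0)=0$. So accessibility just means that, starting from the empty network, every queue can receive a packet.

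The sender-receiver model is accessible if all $\alpha_i$ are positive and every cell can be reached from a cell with $\lambda_i+\psi_i>0$ along arcs of positive rate $\mu_iP_{ih}$. This covers the open networks of \cite{FoQu26}, and no assumption on sinks is needed. Numbering the batteries first, and then the data queues by their distance from a source, gives $\ell\leq 3n$.

For $q\in[0,1]^N$, the vector of net flows into the queues is
\begin{equation}\label{F}
F(q)=\sum_s c_s\Big(q^{a_m}e_j-\sum_{r=1}^m q^{a_r}e_{k_r}\Big).
\end{equation}
The series converges uniformly, so $F$ is continuous. The \emph{capped flow equations} are
\begin{equation}\label{C}
\forall k,\qquad F_k(q)\geq0\quad\text{and}\quad(1-q_k)F_k(q)=0 .
\end{equation}
In the sender-receiver model, write $\rho_i$ and $\omega_i$ for the loads of $D_i$ and $E_i$, and let $I_i=\lambda_i+\sum_h\rho_h\omega_h\mu_hP_{hi}$. Then
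\[
F_{D_i}=\psi_i+\omega_iI_i-\rho_i(\phi_i+\omega_i\mu_i),\qquad
F_{E_i}=\alpha_i-\omega_i(\mu_i+\beta_i+I_i).
\]
So $F=0$ is the system B1, B2 of \cite{FoQu26}, and (\ref{C}) is their system C1, C2 with the denominators cleared.

\begin{theorem}\label{unique}
For an accessible network, (\ref{C}) has exactly one solution $q$ in $[0,1]^N$, and all its components are positive. Let $\delta=F(q)$. The measure $\nu(z)=q^z$ satisfies
\begin{equation}\label{sub}
\nu Q=-\kappa\,\nu,\qquad\text{where }\ \kappa(z)=\sum_k\delta_k\ind{z_k=0}.
\end{equation}
In particular $\nu$ is invariant if and only if $\delta=0$.
\end{theorem}

Existence and uniqueness are proved in the next subsection, and (\ref{sub}) in Appendix A.

\begin{definition}
Queue $k$ is stable if $q_k<1$, balanced if $q_k=1$ and $\delta_k=0$, and overloaded if $\delta_k>0$ (which forces $q_k=1$). The set of balanced queues is denoted by $\sB$.
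\end{definition}

\subsection{A monotonicity property}

For $v\in(0,1]^N$ define
\[
G_k(v)=-F_k(v^2)/v_k .
\]
For $p\in(0,1]^N$ define a non negative measure $R_p$ on $\mathbb{Z}^N$ as follows. Each operation $s$ contributes the mass $c_s(p^{a_r}-p^{a_{r+1}})$ at $-a_r$ for $0\leq r<m$, and the mass $c_sp^{a_m}$ at $e_j-a_m$. These masses add up to $c_s$. One can read $R_p(\Delta)$ as the mean rate of the jump $\Delta$ when the queues are independent and geometric with loads $p$.

\begin{lemma}\label{identity}
For all $v,w\in(0,1]^N$,
\begin{equation}\label{id}
(G(v)-G(w))\cdot(v-w)=\sum_\Delta R_{vw}(\Delta)\Big((v/w)^\Delta+(w/v)^\Delta-2\Big),
\end{equation}
and every term on the right is non negative.
\end{lemma}
\begin{proof}
Let $p,x\in(0,1]^N$, $u=p/x$ and $u_0=1$. We claim that
\begin{equation}\label{tilt}
\sum_\Delta R_p(\Delta)(u^\Delta-1)=\sum_kF_k(x)(u_k-1).
\end{equation}
We have $p^{a_r}u^{-a_r}=x^{a_r}$ and $p^{a_{r+1}}u^{-a_r}=x^{a_{r+1}}u_{k_{r+1}}$. So the contribution of operation $s$ to the left side is $c_s$ times
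\[
\sum_{r=0}^{m-1}\big(x^{a_r}-x^{a_{r+1}}u_{k_{r+1}}\big)+x^{a_m}u_j-1
=x^{a_m}(u_j-1)-\sum_{r=1}^mx^{a_r}(u_{k_r}-1).
\]
By (\ref{F}) this is also its contribution to the right side, which proves (\ref{tilt}).

Now take $p=vw$, apply (\ref{tilt}) with $x=w^2$ and with $x=v^2$, and add. The left sides add up to the right side of (\ref{id}). The right sides add up to
\[
\sum_k\Big(F_k(w^2)\frac{v_k-w_k}{w_k}+F_k(v^2)\frac{w_k-v_k}{v_k}\Big)=(G(v)-G(w))\cdot(v-w).
\]
The last assertion follows from $y+1/y\geq2$ for $y>0$. \qed
\end{proof}

To stay away from zero loads we work in a box. Let
\[
\tau=\frac{\min_kc_{s_k}}{2\Gamma}\leq\frac12,\qquad
\cK=\prod_k[\tau^{\ell_k},1],\qquad
\sigma=\frac{2\Gamma\tau^{2\ell}}{N\ell^2}.
\]
If $p_i\geq\tau^{2\ell_i}$ for all $i<k$, the definition of $\ell_k$ gives
\begin{equation}\label{floor}
c_{s_k}p^{a(s_k)}\geq2\Gamma\tau\cdot\tau^{2(\ell_k-1)}\geq2\Gamma\tau^{2\ell_k}.
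\end{equation}

\begin{lemma}\label{strong}
For $v,w\in\cK$ we have $(G(v)-G(w))\cdot(v-w)\geq\sigma|v-w|_2^2$.
\end{lemma}
\begin{proof}
Let $\theta_k=\log(v_k/w_k)$ and $h=\max_k|\theta_k-a(s_k)\cdot\theta|$. By induction on $k$, $|\theta_k|\leq\ell_kh$. As $v_k,w_k\leq1$, we have $|v_k-w_k|\leq|\theta_k|$, so that $|v-w|_2^2\leq N\ell^2h^2$. In (\ref{id}), keep only the mass due to the completion of an operation $s_k$ which attains the maximum $h$. By (\ref{floor}) with $p=vw$, this term is at least $2\Gamma\tau^{2\ell}(e^h+e^{-h}-2)\geq2\Gamma\tau^{2\ell}h^2$. \qed
\end{proof}

\begin{proof}[of existence and uniqueness in Theorem \ref{unique}]
Let $\Pi$ be the Euclidean projection on $\cK$, which truncates each coordinate. For $\eta>0$ let
\begin{equation}\label{Phi}
\Phi(v)=\Pi(v-\eta G(v)).
\end{equation}
A point $v\in\cK$ is fixed by $\Phi$ if and only if
\begin{equation}\label{VI}
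G(v)\cdot(w-v)\geq0\qquad\text{for all }w\in\cK .
\end{equation}
In coordinates, this means that $F_k(v^2)\leq0$ if $v_k=\tau^{\ell_k}$, that $F_k(v^2)\geq0$ if $v_k=1$, and that $F_k(v^2)=0$ otherwise. Brouwer's theorem gives a fixed point $v^*$. If $v$ and $w$ are two fixed points, adding their inequalities (\ref{VI}) gives $(G(v)-G(w))\cdot(v-w)\leq0$, so $v=w$ by Lemma \ref{strong}.

Every negative term of $F_k(p)$ contains the factor $p_k$. With (\ref{floor}), this gives
\begin{equation}\label{push}
F_k(p)\geq\Gamma(2\tau^{2\ell_k}-p_k)\qquad\text{if }p_i\geq\tau^{2\ell_i}\text{ for all }i<k.
\end{equation}
Hence $v^*_k=\tau^{\ell_k}$ is impossible, and $(v^*)^2$ solves (\ref{C}).

Conversely, let $p\in[0,1]^N$ solve (\ref{C}). For each $k$, either $p_k=1$ or $F_k(p)=0$. By (\ref{push}) and induction, $p_k\geq2\tau^{2\ell_k}$ for all $k$. So $\sqrt p$ belongs to $\cK$ and satisfies (\ref{VI}), and therefore $\sqrt p=v^*$. \qed
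\end{proof}

\section{Ergodicity}

From now on the network is accessible, and $q$, $\delta$ and $\nu$ are those of Theorem \ref{unique}. The measure $\nu$ may be infinite. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and the norm of $L^2(\nu)$. Put $\nabla_kf(z)=f(z+e_k)-f(z)$ and
\[
\cE(f)=-\langle f,Qf\rangle,\qquad
\cD(f)=\sum_k\|\nabla_kf\|^2,\qquad
V_a(z)=\ind{z\geq a}-q^a .
\]
The results of this section rest on three estimates, proved in Appendix A. The second one is the sector condition.

\begin{lemma}\label{forms}
The operator $Q$ is bounded on $L^2(\nu)$. There is a constant $C_0$ such that, for all $f,g\in L^2(\nu)$ and $a\in\NN^N$:
\begin{enumerate}
\item[(a)] $\cD(f)\leq C_0\,\cE(f)$;
\item[(b)] if $\delta=0$, then $|\langle g,Qf\rangle|\leq\Gamma\sqrt{\cD(f)\cD(g)}$;
\item[(c)] $|\langle f,V_af\rangle|\leq2|a|\,\|f\|\sqrt{\cD(f)}$.
\end{enumerate}
\end{lemma}

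We first state that the product form does not depend on ergodicity.

\begin{theorem}\label{limit}
For an accessible network, any initial state and any $a\in\NN^N$, as $t\to\infty$,
\[
\PP(Z(t)\geq a)\to q^a,\qquad
\frac1t\int_0^t\ind{Z(u)\geq a}\,du\to q^a\ \text{ a.s.},\qquad
\frac{Z(t)}t\to\delta\ \text{ a.s.}
\]
In particular, the joint law of the stable queues converges to $\prod_{k:\,q_k<1}(1-q_k)q_k^{z_k}$, and every other queue tends to infinity in probability.
\end{theorem}

The proof is in Appendix B. It follows that throughputs and loss rates can be read from $q$ at any load. For instance, cell $i$ of the sender-receiver model loses incoming DPs at the long run rate $(1-\omega_i)I_i$, even if some batteries or data queues grow without bound.

\begin{theorem}\label{class}
For an accessible network, exactly one of the following holds.
\begin{enumerate}
\item All queues are stable. Then the chain is irreducible and ergodic, with steady-state distribution $\pi(z)=\prod_k(1-q_k)q_k^{z_k}$. From each initial state it converges to $\pi$ exponentially fast in total variation.
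\item No queue is overloaded and one or two queues are balanced. Then the chain is irreducible and null recurrent.
\item Some queue is overloaded, or at least three queues are balanced. Then every state is transient.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\delta\neq0$, then $|Z(t)|\to\infty$ a.s. by Theorem \ref{limit}, so every state is transient. Assume now that $\delta=0$. As $\cE\geq0$, the semigroup $e^{tQ}$ is a contraction of $L^2(\nu)$. For a state $y$ and $\varepsilon>0$, the function
\[
g_\varepsilon(z)=\int_0^\infty e^{-\varepsilon t}\,\PP_z(Z(t)=y)\,dt
\]
therefore belongs to $L^2(\nu)$ and solves $(\varepsilon-Q)g_\varepsilon=\ind{\{y\}}$. The scalar product with $g_\varepsilon$ gives
\begin{equation}\label{res}
\varepsilon\|g_\varepsilon\|^2+\cE(g_\varepsilon)=\nu(y)g_\varepsilon(y).
\end{equation}
State $y$ is transient if and only if $g_\varepsilon(y)$ stays bounded as $\varepsilon\to0$.

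\emph{Case $|\sB|\geq3$.} The transience of the simple random walk on $\mathbb{Z}^3$ is equivalent to an inequality $f(0)^2\leq C\sum_{x,k}(\nabla_kf(x))^2$ for square summable $f$ (see \cite[Chapter 2]{LyPe16}). Applying it to $f(|x_1|,|x_2|,|x_3|)$ gives such an inequality on $\NN^3$. Consider the copy of $\NN^3$ with corner $y$ spanned by three balanced coordinates. As $\nu$ is constant on it, $f(y)^2\leq C_y\cD(f)$ for all $f\in L^2(\nu)$. By Lemma \ref{forms}(a) and (\ref{res}),
\[
g_\varepsilon(y)^2\leq C_yC_0\,\nu(y)g_\varepsilon(y),
\]
so $y$ is transient.

\emph{Case $|\sB|\leq2$.} Take $y=0$, so that $\nu(y)=1$, and suppose that $g_\varepsilon(0)\leq A$ for all $\varepsilon$. For $R\geq2$ let
\[
\varphi(z)=\max\Big(0,\ 1-\frac{\log(1+\sum_{k\in\sB}z_k)}{\log R}\Big).
\]
The measure $\nu$ is summable over the stable coordinates, so $\varphi\in L^2(\nu)$. At most $i+1$ points of $\NN^{\sB}$ have coordinate sum $i$. At such points the increments of $\varphi$ are bounded by $1/((i+1)\log R)$, and they vanish if $i\geq R$. Thus $\cD(\varphi)=O(1/\log R)$. By Lemma \ref{forms}(a), (b) and (\ref{res}),
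\[
1=\langle\varphi,(\varepsilon-Q)g_\varepsilon\rangle\leq\|\varphi\|\sqrt{\varepsilon A}+\Gamma\sqrt{C_0A\,\cD(\varphi)} .
\]
Letting $\varepsilon\to0$ and then $R\to\infty$ gives a contradiction. So state $0$ is recurrent. Since it leads to every state, the chain is irreducible and recurrent. Its invariant measure is then unique up to a factor, and it is $\nu$ by (\ref{sub}). The chain is positive recurrent if and only if $\nu$ is finite, that is, if and only if $\sB$ is empty.

\emph{Rate of convergence in case 1.} The geometric law of load $q_k<1$ satisfies a Poincar\'e inequality, since the M/M/1 queue with rates $q_k$ and $1$ has spectral gap $(1-\sqrt{q_k})^2$. Poincar\'e inequalities pass to product measures. With Lemma \ref{forms}(a), there is thus $\gamma_0>0$ such that $\gamma_0\|f\|^2\leq\cE(f)$ whenever $\pi(f)=0$. For such $f$,
\[
|e^{tQ}f(z)|\leq\nu(z)^{-1/2}\|e^{tQ}f\|\leq\nu(z)^{-1/2}e^{-\gamma_0t}\|f\| .
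\]
It remains to apply this to centered indicator functions. \qed
\end{proof}

\section{Numerical algorithm}

Lemma \ref{strong} makes two standard methods for variational inequalities available: the projection method \cite{FaPa03} and the ellipsoid method, which L\"uthi \cite{Luth85} applied to such problems. We give the details, as the size of the constants matters. Let
\[
M=2\Gamma\tau^{-2\ell},\qquad\eta=\sigma/M^2,\qquad\gamma=\sigma^2/(2M^2).
\]
We use this value of $\eta$ in (\ref{Phi}), and we recall that $v^*=\sqrt q$.

\begin{lemma}\label{contract}
On $\cK$ we have $|G|_2\leq M$, and $\Phi$ is a contraction of ratio $1-\gamma$. Moreover,
\begin{equation}\label{post}
\gamma|v-v^*|_2\leq|v-\Phi(v)|_2\leq2|v-v^*|_2\qquad\text{for all }v\in\cK .
\end{equation}
\end{lemma}
\begin{proof}
Operation $s$ contributes to $G$ at most $m+1$ terms $\pm c_sv^{2a-e_k}e_k$ with $|a|\leq m$. On $\cK$, the monomial $v^{2a-e_k}$ is at most $\tau^{-\ell}$, and the absolute values of its partial derivatives add up to at most $(2m+1)\tau^{-2\ell}$. So $G$ is bounded by $M$ and is $M$-Lipschitz. As $\Pi$ does not increase distances, Lemma \ref{strong} gives
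\[
|\Phi(v)-\Phi(w)|_2^2\leq(1-2\eta\sigma+\eta^2M^2)|v-w|_2^2=(1-2\gamma)|v-w|_2^2 ,
\]
and $1-2\gamma\leq(1-\gamma)^2$. Then (\ref{post}) follows from $\Phi(v^*)=v^*$ and the triangle inequality. \qed
\end{proof}

We use the central-cut ellipsoid method in the following form \cite[Theorem 3.2.1]{GLS88}. Let $\cK'$ be a closed convex subset of a given ball of $\mathbb{R}^N$, and let $\varepsilon>0$ be rational. The method queries rational points. If each query is answered in polynomial time by a rational hyperplane which separates the point from $\cK'$, the method ends with an ellipsoid of volume at most $\varepsilon$ containing $\cK'$. Its running time is polynomial in $N$ and in the encoding lengths of $\varepsilon$ and of the ball.

\begin{theorem}\label{algo}
Consider an accessible network.
\begin{enumerate}
\item From any point of $\cK$, the iteration $v\leftarrow\Phi(v)$ converges geometrically to $\sqrt q$.
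\item Assume that there are finitely many operations, with rational rates and lists written in full, and that the $s_k$ are given. Then all loads can be computed within $2^{-b}$ in time polynomial in the input length, $\ell$ and $b$. For the sender-receiver model, the time is polynomial in the input length and $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is Lemma \ref{contract}. For the second, put
\[
\zeta=\gamma2^{-b-2},\qquad\xi=\frac{\sigma\zeta^2}{2MN},\qquad
\cK'=\{w\in\cK:\ |w_k-v_k^*|\leq\xi\text{ for all }k\}.
\]
All these constants are rational numbers of polynomial length, and $G$ and $\Phi$ can be evaluated exactly in polynomial time. The sides of $\cK$ have length at least $1/2\geq\xi$, so $\cK'$ has volume at least $\xi^N$. Run the ellipsoid method with $\varepsilon=\xi^N/2$, and treat a query $v$ as follows.
\begin{itemize}
\item If $v\notin\cK$, answer with a violated constraint of $\cK$.
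\item If $v\in\cK$ and $|v-\Phi(v)|_2\leq2\zeta$, stop and return $v^2$. By (\ref{post}), $|v-v^*|_2\leq2^{-b-1}$, so $|v_k^2-q_k|\leq2^{-b}$ for all $k$.
\item Otherwise $|v-v^*|_2>\zeta$, again by (\ref{post}). Lemma \ref{strong} and (\ref{VI}) at $v^*$ give $G(v)\cdot(v-v^*)\geq\sigma\zeta^2$. For $w\in\cK'$ we get $G(v)\cdot(v-w)\geq\sigma\zeta^2-MN\xi>0$. Answer with the hyperplane through $v$ with normal $G(v)$.
\end{itemize}
No ellipsoid of volume at most $\varepsilon$ contains $\cK'$. So the second case occurs within the polynomial time bound. For the sender-receiver model, a breadth-first search gives operations $s_k$ with $\ell\leq3n$. \qed
\end{proof}

The step $\eta$ is a worst case value and is very small. Any faster heuristic may be tried first, since (\ref{post}) bounds the error of a point however it was obtained. Note also that Theorem \ref{algo} is an approximation result. We do not claim that the exact equalities $q_k=1$ and $\delta_k=0$ can be decided in polynomial time.

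\section{Examples}

The grey zone example of \cite[Section 5]{FoQu26} has two cells, with $\lambda_i=0$, $\mu_i=3$, $\alpha_i=6.5$, $\beta_i=0.5$, $\phi_i=\psi_i=1$ and $P_{12}=P_{21}=1$. When all loads equal one, $F_{D_i}=1+3-4=0$ and $F_{E_i}=6.5-6.5=0$. By Theorem \ref{unique}, (\ref{C}) has no other solution. The four queues are balanced, so the chain is transient, although $Z(t)/t\to0$ a.s.

Our second example is a directed ring of $n\geq2$ identical cells, with
\[
\mu_i=1,\quad P_{i,i+1}=\tfrac{15}{16},\quad d_i=\tfrac1{16},\quad\lambda_i=\tfrac1{64},\quad\beta_i=\phi_i=\psi_i=0,\quad\alpha_i=\alpha>0 .
\]
For loads $(\rho,\omega)$ common to all cells, $F_{D_i}=0$ gives $\rho=1/(64-60\omega)$, and then $F_{E_i}=\alpha-\omega(1+\rho)$. The product $\omega(1+\rho)$ increases from $0$ to $5/4$ as $\omega$ goes from $0$ to $1$. Hence there are three regimes.
\begin{itemize}
\item If $\alpha<5/4$, the ring is ergodic.
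\item If $\alpha=5/4$, the $n$ batteries are balanced. The ring is null recurrent for $n=2$ and transient for $n\geq3$.
\item If $\alpha>5/4$, each battery grows at rate $\alpha-5/4$.
\end{itemize}
In the last two regimes the data queues converge to independent geometric laws of load $1/4$. The chain is not ergodic there only because energy accumulates, and the data traffic remains stable.

The ring also shows that the grey zone can occur well inside the ergodic region. Take $\alpha=17/20$, so that $\omega=4/5$ and $\rho=1/16$. Two of the updates in the basic bounding iteration of \cite{FoQu26} read
\[
\overline\rho\leftarrow\min\big(1,\ \overline\omega\,\overline I/\underline\omega\big),\qquad
\underline\omega\leftarrow\min\big(1,\ \alpha/(1+\overline I)\big),\qquad
\text{where }\overline I=\tfrac1{64}+\tfrac{15}{16}\,\overline\rho\,\overline\omega .
\]
They start from $\overline\rho=1$ and $\underline\omega=0$, the first update of $\overline\rho$ being $1$ by convention. The bounds always enclose the solution, so $\overline\omega\geq4/5$. If $\overline\rho=1$ and $\underline\omega\leq1/2$, then $\overline I\geq3/4$, and the new values are $\overline\rho=1$ and $\underline\omega\leq17/35<1/2$. The upper bound on $\rho$ thus stays at $1$ forever, whereas Theorem \ref{algo} applies.

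\section{Conclusion}

For an accessible sender-receiver network, the capped flow equations always have a single solution. It can be approximated in polynomial time for rational rates, and it determines the recurrence type of the chain, the limit law of the stable queues and the growth rates of the others. Lemma \ref{identity} is proved one operation at a time, so it may extend to other product form synchronizations. Two questions remain: the complexity of deciding ergodicity exactly, and the recurrence criterion when the energy costs have an infinite second moment, where our proof of the sector condition fails.

\section*{Appendix A: proof of Equation (\ref{sub}) and Lemma \ref{forms}}

Write $\Theta_af(z)=f(z+a)$ and $\nabla_0=0$. Splitting an operation into its successive steps gives
\[
f(T_sz)-f(z)=\ind{z\geq a_m}\nabla_jf(z-a_m)-\sum_{r=1}^m\ind{z\geq a_r}\nabla_{k_r}f(z-a_r).
\]
Let $f$ have finite support and let $g$ be bounded. Multiply by $c_s\nu(z)g(z)$, sum over $s$ and $z$, and use $\nu(w+a)=q^a\nu(w)$. All sums converge absolutely, and we get
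\begin{equation}\label{master}
\langle g,Qf\rangle=\sum_sc_s\Big(q^{a_m}\langle\Theta_{a_m}g,\nabla_jf\rangle-\sum_{r=1}^mq^{a_r}\langle\Theta_{a_r}g,\nabla_{k_r}f\rangle\Big).
\end{equation}

\paragraph{Equation (\ref{sub}).}
For $g=1$, the right side of (\ref{master}) is $\sum_k\delta_k\langle1,\nabla_kf\rangle$. If $\delta_k>0$ then $q_k=1$, and $\langle1,\nabla_kf\rangle$ telescopes to $-\sum_{z:\,z_k=0}\nu(z)f(z)$. Taking for $f$ the indicator of a state gives (\ref{sub}).

\paragraph{Preliminary bounds.}
The matrix $U=\mathrm{Id}+Q/c$ is stochastic, and $\nu U=(1-\kappa/c)\nu\leq\nu$. By Jensen's inequality $U$ is a contraction of $L^2(\nu)$, so $Q$ is bounded. Expanding the square, for $f\in L^2(\nu)$,
\begin{equation}\label{dir}
\begin{split}
\sum_{z,s}\nu(z)c_s\big(f(T_sz)-f(z)\big)^2
&=c\,(\nu U)(f^2)-2c\langle f,Uf\rangle+c\|f\|^2\\
&=2\cE(f)-\langle f,\kappa f\rangle\ \leq\ 2\cE(f).
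\end{split}
\end{equation}
Next, for $a\in\NN^N$,
\begin{equation}\label{shift1}
q^a\|\Theta_af\|^2=\sum_{z\geq a}\nu(z)f(z)^2\leq\|f\|^2 .
\end{equation}
In particular each $\nabla_k$ is bounded. Along an increasing lattice path from $0$ to $a$, the difference $\Theta_af-f$ is a sum of terms $\Theta_{a'}\nabla_if$ with $a'\leq a$, where direction $i$ occurs $a\cdot e_i$ times. Since $q^a\leq q^{a'}$, (\ref{shift1}) gives
\begin{equation}\label{shift2}
q^{a/2}\|\Theta_af-f\|\leq\sum_i(a\cdot e_i)\|\nabla_if\|\leq|a|\sqrt{\cD(f)} .
\end{equation}

\paragraph{Part (a).}
Fix $k$ and let $a=a(s_k)$. Operation $s_k$ maps $w+a$ to $w+e_k$ for every $w\in\NN^N$. Keeping only these terms in (\ref{dir}) gives $c_{s_k}q^a\|\Theta_{e_k}f-\Theta_af\|^2\leq2\cE(f)$. By the triangle inequality and (\ref{shift2}),
\[
q^{a/2}\|\nabla_kf\|\leq\sqrt{2\cE(f)/c_{s_k}}+\sum_{i<k}(a\cdot e_i)\|\nabla_if\| .
\]
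The claim follows by induction on $k$.

\paragraph{Part (b).}
By density we may assume that $f$ and $g$ have finite support. Replacing every $\Theta_{a_r}g$ by $g$ in the right side of (\ref{master}) gives $\sum_k\delta_k\langle g,\nabla_kf\rangle=0$. So (\ref{master}) still holds with $\Theta_{a_r}g-g$ in place of $\Theta_{a_r}g$. By (\ref{shift2}) and $q^{a_r}\leq q^{a_r/2}$, each of the $m+1$ terms of operation $s$ is then at most $c_sm\sqrt{\cD(g)\cD(f)}$ in absolute value. Finally $\sum_sc_sm(m+1)\leq\Gamma$.

\paragraph{Part (c).}
By (\ref{shift1}), $\langle f,V_af\rangle=q^a(\|\Theta_af\|^2-\|f\|^2)$. Therefore
\[
|\langle f,V_af\rangle|\leq q^{a/2}\|\Theta_af-f\|\cdot q^{a/2}\big(\|\Theta_af\|+\|f\|\big)\leq2|a|\sqrt{\cD(f)}\,\|f\| .
\]
This completes the proof of Lemma \ref{forms}. \qed

\section*{Appendix B: proof of Theorem \ref{limit}}

Fix the initial state $z$. We use the Feynman--Kac method of Wu \cite{Wu00} for deviations of non reversible chains. As $\nu$ may be infinite, we add a truncation, which costs only a polynomial factor.

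\begin{lemma}\label{dev}
Let $V$ be a bounded function and $C_1>0$ a constant such that $|\langle f,Vf\rangle|\leq C_1\|f\|\sqrt{\cE(f)}$ for all $f\in L^2(\nu)$. There is a constant $C$ such that, for $t\geq2$ and $0<h\leq t$,
\[
\PP_z\Big(\Big|\int_{t-h}^tV(Z(u))\,du\Big|>C\sqrt{h\log t}\Big)\leq Ct^{-2}.
\]
\end{lemma}
\begin{proof}
For real $\theta$,
\[
\langle f,(Q+\theta V)f\rangle\leq-\cE(f)+|\theta|C_1\|f\|\sqrt{\cE(f)}\leq\tfrac14\theta^2C_1^2\|f\|^2 .
\]
So $e^{h(Q+\theta V)}$ has norm at most $e^{h\theta^2C_1^2/4}$ on $L^2(\nu)$. Let $J$ be the integral in the statement and $A=\{y:|y|\leq|z|+2ct\}$. By the Feynman--Kac formula,
\[
\EE_z\big[e^{\theta J}\ind{Z(t)\in A}\big]=\big(e^{(t-h)Q}e^{h(Q+\theta V)}\ind{A}\big)(z)\leq\sqrt{\nu(A)/\nu(z)}\;e^{h\theta^2C_1^2/4}.
\]
Since $\nu\leq1$, we have $\nu(A)\leq(1+|z|+2ct)^N$. Each operation adds at most one packet, and the number of operations before $t$ is Poisson with mean $ct$. Chernoff's bound then gives $\PP_z(Z(t)\notin A)\leq e^{-ct/3}$. By Markov's inequality with $\theta=\pm2x/(hC_1^2)$,
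\[
\PP_z(|J|>x)\leq2\nu(z)^{-1/2}(1+|z|+2ct)^{N/2}e^{-x^2/(hC_1^2)}+e^{-ct/3}.
\]
Take $x=C_1\sqrt{(N+2)h\log t}$. \qed
\end{proof}

\paragraph{Time averages.}
For $V$ as in Lemma \ref{dev}, take $h=t$ and apply the Borel--Cantelli lemma along the integers. As $V$ is bounded, we get
\begin{equation}\label{avg}
\frac1t\int_0^tV(Z(u))\,du\to0\quad\text{a.s.}
\end{equation}
By Lemma \ref{forms}(a) and (c), this applies to every $V_a$, which proves the second limit of the theorem.

\paragraph{Growth rates.}
The drift in state $y$ is $H(y)=\sum_sc_s(T_sy-y)$. By (\ref{F}),
\[
H-\delta=\sum_sc_s\Big(V_{a_m}e_j-\sum_{r=1}^mV_{a_r}e_{k_r}\Big).
\]
Each component of $H-\delta$ is thus bounded and satisfies the hypothesis of Lemma \ref{dev} with $C_1=2\Gamma\sqrt{C_0}$. By (\ref{avg}), $t^{-1}\int_0^tH(Z(u))\,du\to\delta$ a.s. The process
\[
W(t)=Z(t)-z-\int_0^tH(Z(u))\,du
\]
is a martingale with $\EE|W(t)|_2^2\leq\Gamma t$, because operation $s$ makes a jump of norm at most $m+1$. Doob's inequality at the times $2^i$ and the Borel--Cantelli lemma give $W(t)/t\to0$ a.s. Hence $Z(t)/t\to\delta$ a.s.

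\paragraph{Convergence in law.}
Let $\chi(t)=\EE_zV_a(Z(t))$. We first show that $\chi$ varies slowly. By uniformization,
\[
\chi(t)=\sum_{i\geq0}p_i(t)\,U^iV_a(z),\qquad p_i(t)=e^{-ct}(ct)^i/i!\,.
\]
We have $p_i'(t)=p_i(t)(i-ct)/t$ and $|V_a|\leq1$, so the Cauchy--Schwarz inequality gives $|\chi'(t)|\leq\sqrt{c/t}$. Now compare $\chi(t)$ with its mean over $[t-h,t]$, and bound this mean by Lemma \ref{dev}:
\[
|\chi(t)|\leq h\sqrt{\frac c{t-h}}+C\sqrt{\frac{\log t}h}+Ct^{-2}.
\]
With $h=t^{1/3}$ the right side tends to $0$. Thus $\PP_z(Z(t)\geq a)\to q^a$.

Inclusion-exclusion over vectors $a$ supported on the stable queues gives the limit law of these queues. If $q_k=1$, the choice $a=ie_k$ gives $\PP_z(Z_k(t)\geq i)\to1$ for every $i$. \qed

\end{document}
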